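\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mr}{maxroot}
\DeclareMathOperator{\sm}{sum}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Deterministic $\ell_2$ Estimates for\\ Laplacian Smoothing Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osher et al.\ proved that the square root of the Laplacian smoothing operator shortens a uniformly random vector of $\R^m$ by a factor of about $\sqrt\beta$, where $\beta=(1+4\sigma)^{-1/2}$. We replace the randomness of the vector by a choice of the order of the coordinates. For every $r$-dimensional space of mean-zero vectors there is an ordering in which \emph{every} vector of the space is shortened by a factor of at most $\sqrt{\Lambda(r/m)}\le\sqrt\beta+\sqrt{r/m}$. The function $\Lambda$ is explicit and asymptotically optimal at every ratio $r/m$. The ordering can be found in polynomial time, and the dimension can be replaced by an effective rank. By a multiscale construction we also prove a two-sided estimate, with error $O(\sqrt{\beta r/m}+r/m)$ in the squared length. The results hold for smoothing of every order. For objectives whose curvature has effective rank $o(m)$, they give a deterministic guarantee for step sizes almost $1/\beta$ times those of gradient descent.
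\end{abstract}

\section{Introduction}
The step size of gradient descent (GD) is limited by the direction in which the objective curves most. Laplacian smoothing gradient descent (LSGD) \cite{LSGD} aims to relax this limit. It multiplies the gradient by $A_\sigma^{-1}=(I-\sigma\Delta)^{-1}$, where $\Delta$ is the discrete Laplacian on a cycle through the $m$ coordinates. The theoretical support for the larger step is the $\ell_2$ estimate of Osher et al.\ \cite[Theorem~1]{LSGD}. With $\beta_m=\tr(A_\sigma^{-1})/m$ and $v$ uniform in the unit ball, it states that
\begin{equation}\label{eq:old}
\Prob\big(\|A_\sigma^{-1/2}v\|\ge\alpha\|v\|\big)\le
2\exp\left(-\frac{2m}{\pi^2}\Big(\frac{\alpha-\alpha\pi/\sqrt m-\sqrt{\beta_m}}{\alpha+1}\Big)^2\right)
\end{equation}
whenever $\alpha(1-\pi/\sqrt m)>\sqrt{\beta_m}$ and $\alpha>0$. However, the directions met by an optimization algorithm are set by the objective and need not look uniform. Moreover, a single bad direction makes the iteration unstable.
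\medskip

This leads to the following question: {\bf Can the $\ell_2$ estimate hold for all the directions relevant to a given problem at once, with no assumption on their distribution and no change to the smoothing operator?}
\medskip

We show that it can. LSGD has to list the parameters in some order before it smooths them, and it is enough to choose this order well, once.

\subsection{Our contribution}
Let $V$ be an arbitrary $r$-dimensional space of mean-zero vectors. Smoothing leaves the mean of a vector unchanged, so this normalization loses nothing. We prove the following.
\begin{itemize}
\item In a suitable ordering, $\|A_\sigma^{-1/2}v\|^2\le\Lambda(r/m)\|v\|^2$ for all $v\in V$, and there is a version for ellipsoids (Theorem~\ref{thm:upper}). Adjoining one random direction to $V$ gives a statement whose case $V=\{0\}$ already implies \eqref{eq:old} (Corollary~\ref{cor:random}).
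\item In a suitable ordering, $\|A_\sigma^{-1/2}v\|^2=(\beta\pm O(\sqrt{\beta r/m}+r/m))\|v\|^2$ for all $v\in V$, uniformly in $\sigma$ (Theorem~\ref{thm:two}).
\item $\Lambda$ is the exact asymptotic minimax value (Theorem~\ref{thm:sharp}). In contrast, an ordering chosen without knowing $V$, even at random, may give no gain at all (Proposition~\ref{prop:oblivious}).
\item The larger step size is valid at every iteration and from every starting point (Proposition~\ref{prop:conv}).
\end{itemize}

\subsection{Related work}
Three lines of research are relevant here: the analysis of Laplacian smoothing, interlacing families over permutations, and two-sided spectral estimates.
\medskip

Laplacian smoothing has been applied to private learning \cite{DP} and to sampling \cite{MCMC}. The latter paper quotes \cite{LSGD} for a gain of $(1+4\sigma)^{1/4}$ in the step size with high probability. We know of no earlier version of \eqref{eq:old} that holds uniformly over an arbitrary subspace of proportional dimension.
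\medskip

Our one-sided estimate uses the method of interlacing families. Marcus, Spielman and Srivastava \cite{MSS4} developed it for permutations by means of random swaps, and Hall, Puder and Sawin \cite{HPS} explained the averaging step through exterior powers. The closest work to ours is that of G.~Cohen and Maor \cite{CM}, who treat products of permuted adjacency matrices using the finite free multiplicative convolution of \cite{FF}; see also \cite{AR}. The barrier argument for roots of derivatives comes from \cite{FF,MSS3,Rav}, and the idea of computing the conditional polynomials is due to M.~B.~Cohen \cite{Cohen}. Lemma~\ref{lem:select} below is an adaptation of these works, and we claim no novelty for its method.
\medskip

An interlacing family controls one end of the spectrum at a time. Both ends can be controlled for pavings \cite{RS} and for subsampled frames, where repeated halving gives a geometric series of errors \cite{NOU}. Those results select subsets of coordinates, whereas we need a single cyclic order that controls correlations at all distances. We borrow the idea of geometrically summable errors and build the cycle by repeatedly concatenating strings of coordinates. This construction is the main new technical step of the paper.

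\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[m]=\{1,\dots,m\}$. The all-ones vector is $\one$, and $\R^m_0=\one^\perp$. An \emph{ordering} is a permutation matrix. The matrix $T_{ik}$ exchanges coordinates $i$ and $k$, with $T_{kk}=I$. The largest root of a real-rooted polynomial $p$ is $\mr p$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Organization}
Section~\ref{sec:alg} describes the reordered algorithm. Section~\ref{sec:step} states the $\ell_2$ estimates and their optimality, and Section~\ref{sec:conv} applies them to LSGD. Section~\ref{sec:disc} discusses variance reduction and the limits of the results. The longer proofs are in Section~\ref{sec:app}.

\section{Laplacian Smoothing with Reordered Coordinates}\label{sec:alg}
Fix $m\ge3$, $\sigma>0$ and a smoothing order $n\ge1$. Let $S$ be the cyclic shift, $\Delta=S+S^\top-2I$, and
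\[
B=\big(I+\sigma(-\Delta)^n\big)^{-1},\qquad M=B^{1/2}.
\]
Thus $B=A_\sigma^{-1}$ when $n=1$. We have $B\one=\one$, and the eigenvalues of $B$ are $b(2\pi j/m)$, $0\le j<m$, where $b(\theta)=(1+\sigma(2-2\cos\theta)^n)^{-1}$. Set
\[
\beta_m=\frac{\tr B}{m},\qquad \beta=\frac1{2\pi}\int_0^{2\pi}b(\theta)\,d\theta,\qquad
G(x)=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{x-b(\theta)}\quad(x>1).
\]
LSGD in the ordering $P$ is the iteration
\begin{equation}\label{eq:lsgd}
w^{k+1}=w^k-\eta\,P^\top BP\,\nabla F(w^k).
\end{equation}
This is the algorithm of \cite{LSGD} with relabeled parameters, so an iteration has the same cost.
\medskip

The ordering is computed from a positive semidefinite matrix $H$ that describes the relevant directions. Let $K$ be the restriction of $B$ to $\R^m_0$. For a symmetric operator $Z$ on $\R_0^m$, put
\begin{equation}\label{eq:pk}
p_{k,Z}(x)=\E\det\big(xI-K^{1/2}QZQ^\top K^{1/2}\big),
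\end{equation}
where $Q$ is a uniformly random permutation of the first $k$ coordinates and the determinant is taken on $\R_0^m$. We show in the appendix that these polynomials are real-rooted and can be computed efficiently.

\begin{algorithm}[h]
\caption{Choosing the ordering}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} the compression $H_0$ of $H$ to $\R_0^m$.
\State $P\gets I$, $Z\gets H_0$.
\For{$k=m,m-1,\dots,2$}
\State Choose $i\in[k]$ minimizing $\mr p_{k-1,\,T_{ik}ZT_{ik}}$.
\State $P\gets T_{ik}P$, $Z\gets T_{ik}ZT_{ik}$.
\EndFor
\State \Return $P$
\end{algorithmic}
\end{algorithm}

\section{The Choice of Step Size}\label{sec:step}
The substitution $w=P^\top Mv$ turns \eqref{eq:lsgd} into GD for $v\mapsto F(P^\top Mv)$. If $H$ bounds the curvature of $F$, the admissible step size is therefore governed by $\|MPH^{1/2}\|^2$.

\subsection{Deterministic $\ell_2$ estimates}
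For $0\le\delta<1$, define
\[
\Lambda(\delta)=\inf_{x>1}\Big\{x-\frac{1-\delta}{G(x)}\Big\}.
\]
This function is nondecreasing. It is smaller than $1$, because $(x-1)G(x)\to0$ as $x\downarrow1$.

\begin{theorem}[Deterministic $\ell_2$ estimate]\label{thm:upper}
Let $r\in[m-1]$, and let $H$ be positive semidefinite with $\|H\|\le1$ and $\tr H\le r$. The ordering returned by Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\|MPH^{1/2}\|^2\le\Lambda(r/m)+\frac{\one^\top H\one}{m}.
\end{equation}
In particular, every $r$-dimensional subspace $V\subset\R^m_0$ has an ordering with
\[
\|MPv\|\le\sqrt{\Lambda(r/m)}\,\|v\|\le\Big(\sqrt\beta+\sqrt{r/m}\Big)\|v\|\qquad\text{for all }v\in V.
\]
An ordering satisfying \eqref{eq:main} up to an additive $\eps$ can be found with $\mathrm{poly}(m,\log(1/\eps))$ real arithmetic operations and square roots.
\end{theorem}

The dependence on $\one^\top H\one$ cannot be removed, since $\|MPH^{1/2}\|^2\ge\one^\top H\one/m$ for every $P$. A subspace not contained in $\R_0^m$ is handled by centering: if $v=v_0+c\one$ with $v_0\in\R_0^m$, then $\|MPv\|^2=\|MPv_0\|^2+mc^2$.
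\medskip

Arbitrary and random directions can be treated together.

\begin{corollary}\label{cor:random}
Let $V\subset\R_0^m$ have dimension $r\ge0$. There is an ordering $P$ such that, for $u$ uniform in the unit ball of $\R^m$ and all $t>0$,
\[
\Prob\left(\max_{0\ne v\in V+\R u}\frac{\|MPv\|}{\|v\|}\ge\sqrt{\beta_m}+3\sqrt{r/m}+t\right)\le e^{-(m-r-1)t^2/2}.
\]
\end{corollary}

For $r=0$ the ordering plays no role, and the bound is the usual concentration inequality on the sphere. It implies \eqref{eq:old}, because $(m-1)/2\ge2m/\pi^2$.
\medskip

An upper bound leaves open the possibility that some directions are damped far more than others. The next theorem excludes this.

\begin{theorem}[Two-sided $\ell_2$ estimate]\label{thm:two}
There is a constant $C_n$, depending only on $n$, such that for all $m$ and $\sigma$, every $r$-dimensional subspace $V\subset\R_0^m$ has an ordering with
\[
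\Big|\,\|MPv\|^2-\beta\|v\|^2\Big|\le C_n\left(\sqrt{\frac{\beta r}{m}}+\frac rm\right)\|v\|^2\qquad\text{for all }v\in V.
\]
\end{theorem}

Thus $MP/\sqrt\beta$ is almost an isometry on $V$ as soon as $r$ is small compared with $\beta m$. The proofs of these three results are in the appendix.

\subsection{Optimality of the estimates}

\begin{theorem}\label{thm:sharp}
Fix $n$, $\sigma$ and $\delta\in(0,1)$. With $V$ ranging over the subspaces of $\R_0^m$ of dimension $\lfloor\delta m\rfloor$,
\[
\lim_{m\to\infty}\ \max_V\ \min_P\ \max_{0\ne v\in V}\frac{\|MPv\|^2}{\|v\|^2}=\Lambda(\delta).
\]
\end{theorem}

For first order smoothing, $\Lambda$ has an elementary expression.

\begin{lemma}\label{lem:closed}
If $n=1$, then $\beta=(1+4\sigma)^{-1/2}$ and
\[
\Lambda(\delta)=\inf_{0<\tau<1}\Big\{\delta\,\frac{1-\beta^2\tau^2}{1-\tau^2}+(1-\delta)\,\beta\,\frac{1+\beta\tau}{\beta+\tau}\Big\}.
\]
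For fixed $\sigma$ and $\delta\to0$, this equals $\beta+(1-\beta)\sqrt{2\beta\delta}+O(\delta)$.
\end{lemma}

Both statements are proved in the appendix. Together they show that, for $n=1$ and $\sigma\ge1$, the term $\sqrt{\beta r/m}$ in Theorem~\ref{thm:two} has the right order in $\sigma$ as well as in $r/m$. Table~\ref{tab} gives some values of $\Lambda$.

\begin{table}[h]
\centering
\caption{Values of $\Lambda(\delta)$ for $n=1$. The first row is $\beta$.}\label{tab}
\begin{tabular}{lccc}
\toprule
&$\sigma=1$&$\sigma=2$&$\sigma=3$\\
\midrule
$\delta=0$&0.447&0.333&0.277\\
$\delta=0.01$&0.502&0.391&0.335\\
$\delta=0.1$&0.632&0.535&0.484\\
\bottomrule
\end{tabular}
\end{table}

The ordering has to depend on the subspace. In particular, our theorems do not follow from shuffling the coordinates.

\begin{proposition}\label{prop:oblivious}
Fix $n$, $\sigma$ and $\delta\in(0,1)$. For any sequence of random orderings $P_m$, there are deterministic subspaces $V_m\subset\R_0^m$ of dimension $\lfloor\delta m\rfloor$ such that the norm of $MP_m$ on $V_m$ tends to $1$ in probability.
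\end{proposition}

\begin{proof}
Choose a set of $\lfloor\delta m\rfloor+1$ coordinates uniformly and independently of $P_m$, and let $V_m$ consist of the mean-zero vectors supported on it. The image of this set under $P_m$ is again uniform. Fix $\ell$ and take $\lfloor m/2\ell\rfloor$ disjoint arcs of length $2\ell$. One given arc lies in the image with probability tending to $\delta^{2\ell}$, and two given arcs with probability tending to $\delta^{4\ell}$. By Chebyshev's inequality, some arc does with probability tending to $1$.

In that case $P_mV_m$ contains the vector $v$ equal to $1$ on the first half of the arc, $-1$ on the second half and $0$ elsewhere. Since $B\succeq I-4^{n-1}\sigma(-\Delta)$, we have $\|Mv\|^2\ge(1-3\cdot4^{n-1}\sigma/\ell)\|v\|^2$. As $\ell$ is arbitrary, the expected norm tends to $1$. Now fix a set whose conditional expectation is at least the average, and recall that $\|M\|=1$.
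\end{proof}

\section{Convergence Analysis}\label{sec:conv}
Theorem~\ref{thm:upper} covers all directions, so it applies to iterates that depend on the ordering.

\begin{proposition}\label{prop:conv}
Let $F$ be differentiable and bounded below, and suppose that
\[
F(w+z)\le F(w)+\langle\nabla F(w),z\rangle+\tfrac12\langle z,Hz\rangle\qquad\text{for all }w,z,
\]
where $H\succeq0$, $\|H\|=L>0$ and $\tr H\le rL$ with $r\in[m-1]$. Put $L'=\Lambda(r/m)L+\one^\top H\one/m$. There is an ordering such that, for every $w^0$ and every $0<\eta<2/L'$, the iteration \eqref{eq:lsgd} satisfies
\[
F(w^{k+1})\le F(w^k)-\eta\big(1-\tfrac12\eta L'\big)\|MP\nabla F(w^k)\|^2\qquad\text{for all }k.
\]
Consequently $\nabla F(w^k)\to0$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:upper} to $H/L$. With $y=MP\nabla F(w^k)$, the step is $z=-\eta P^\top My$. Hence $\langle\nabla F(w^k),z\rangle=-\eta\|y\|^2$ and $\langle z,Hz\rangle\le\eta^2L'\|y\|^2$. This gives the inequality. Summing it over $k$ proves the last claim, since $M$ is invertible.
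\end{proof}

For example, logistic regression on data $x_1,\dots,x_N$ satisfies the hypothesis with $H=\frac1{4N}\sum_ix_ix_i^\top$.

\begin{remark}
The average of $\one^\top H\one$ over all sign changes of the parameters is $\tr H$. After a suitable sign change we thus have $L'\le(\Lambda(r/m)+r/m)L$. For fixed $\sigma$ and $r=o(m)$, the classical threshold $2/L$ of GD is therefore multiplied by $(1-o(1))/\beta$. When $n=1$, this factor tends to $\sqrt{1+4\sigma}$.
\end{remark}

\begin{remark}\label{rem:rate}
Suppose $F(w)=g(X^\top w)$, where the columns of $X$ are an orthonormal basis of $V\subset\R_0^m$. Then $X^\top w^k$ follows GD for $g$ with the preconditioner $X^\top P^\top BPX$. In the ordering of Theorem~\ref{thm:two}, this matrix is $\beta(I+o(1))$ when $r=o(\beta m)$. So smoothing does not damage the conditioning of the problem. This also shows that a larger admissible step does not by itself mean faster convergence.
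\end{remark}

\section{Discussion and Conclusion}\label{sec:disc}
\subsection{Variance reduction}
The proof of Theorem~\ref{thm:upper} uses only that $b$ is even, nonnegative and nonincreasing on $[0,\pi]$, with $b(0)=1$. It therefore applies to $b^2$. Let the gradient noise have covariance $\Sigma$ with $\tr\Sigma\le r\|\Sigma\|$, and put $\beta'=\frac1{2\pi}\int_0^{2\pi}b^2$. In a suitable ordering, the variance of the smoothed noise in every unit direction is at most
\[
\big(\sqrt{\beta'}+\sqrt{r/m}\big)^2\|\Sigma\|+\one^\top\Sigma\one/m .
\]
Unlike the bound on the total variance in \cite[Theorem~2]{LSGD}, this does not deteriorate with the condition number of $\Sigma$.

\subsection{Conclusion}
The order of the coordinates can take the place of the uniformity assumption in \eqref{eq:old}, and $\Lambda$ measures exactly what it can guarantee. The results have limits. The subspace or curvature bound must be known in advance, and Algorithm~\ref{alg}, although polynomial, is not meant for large networks. We have not determined the best constant in Theorem~\ref{thm:two}, nor whether that theorem extends to effective rank.

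\section{Appendix}\label{sec:app}
\subsection{Proof of Theorem~\ref{thm:upper}}
We first prove a statement about general operators.

\begin{lemma}\label{lem:select}
Let $d=m-1$ and $r\in[d]$. Let $K$ and $H_0$ be symmetric operators on $\R_0^m$ with spectra in $[0,1]$ and $\tr H_0\le r$. Denote the eigenvalues of $K$ by $b_1,\dots,b_d$. Algorithm~\ref{alg}, run with this $K$, returns an ordering with
\begin{equation}\label{eq:select}
\|K^{1/2}PH_0^{1/2}\|^2\le\inf_{x>1}\Big\{x-\frac{m-r}{\sum_i(x-b_i)^{-1}}\Big\}\le\left(\sqrt{\frac{\tr K}d}+\sqrt{\frac{r-1}d}\right)^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: averaging over a reflection.} Consider families $(p_Z)$ of monic real polynomials of degree $d$, indexed by the symmetric operators on $\R_0^m$. Call such a family \emph{admissible} if every $p_Z$ is real-rooted and, for every $Z$ and $u$,
\[
p_{Z+tuu^\top}=p_Z-tq\qquad(t\in\R)
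\]
for some polynomial $q$ whose coefficient of $x^{d-1}$ is nonnegative. The family $p_{1,Z}=\det(xI-K^{1/2}ZK^{1/2})$ is admissible, by the formula for a rank-one update of a determinant.

In an admissible family, either $q=0$ or $\operatorname{Im}(q/p_Z)<0$ on the upper half-plane. Indeed, if $q\ne0$, then $q/p_Z$ is nonconstant and takes no nonzero real value there. It is an open map, so it takes no real value, and its imaginary part has constant sign. At infinity $q/p_Z\sim cx^{-j}$ with $j\ge1$ and $c\neq0$. The constant sign forces $j=1$, and then $c>0$.

Let $T=I-2ee^\top$ be a reflection. The difference $TZT-Z$ has the form $ey^\top+ye^\top$, hence the form $uu^\top-u'u'^\top$. So $Z$ and $TZT$ are both positive rank-one updates of $Z_0=Z-u'u'^\top$. For $s\in[0,1]$ it follows that
\[
f_s:=(1-s)p_Z+s\,p_{TZT}=p_{Z_0}-\tilde q,
\]
where $\tilde q/p_{Z_0}$ is zero or has negative imaginary part on the upper half-plane. Thus $f_s$ is real-rooted. The condition on rank-one updates is preserved by averaging, so the averaged family is admissible. Moreover,
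\begin{equation}\label{eq:inter}
\min(\mr f_0,\mr f_1)\le\mr f_s .
\end{equation}
Otherwise, take $x$ strictly between the two sides. By continuity, $x$ is a root of $f_{s_1}$ and of $f_{s_2}$ for some $s_1<s<s_2$. It is then a root of $f_s$, a contradiction.

\emph{Step 2: the greedy choice.} For $i<k$, let $\tau_i$ equal $T_{ik}$ with probability $1/(i+1)$ and $I$ otherwise, independently. Put $R=\tau_{k-1}\cdots\tau_1$. The index that $R$ sends to $k$ is uniform in $[k]$. So $Q'R$ is uniform on the permutations of $[k]$ when $Q'$ is an independent uniform permutation of $[k-1]$. Therefore $p_{k,Z}=\E\,p_{k-1,RZR^\top}$.

Transpositions act on $\R_0^m$ as reflections. By Step 1 and induction, every family $(p_{k,Z})$ is admissible. Fixing $\tau_1,\tau_2,\dots$ in turn by \eqref{eq:inter}, we find a value of $R$ with $\mr p_{k-1,RZR^\top}\le\mr p_{k,Z}$. The polynomial on the left depends only on the index $i$ that $R$ sends to $k$, so $R$ may be replaced by $T_{ik}$. The output of the algorithm thus satisfies
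\[
\|K^{1/2}PH_0^{1/2}\|^2=\mr p_{1,PH_0P^\top}\le\mr p_{m,H_0}.
\]

\emph{Step 3: the averaged polynomials.} Write $\R_0^m=W\oplus U$ orthogonally, where $U$ consists of the mean-zero vectors supported on $[k]$, and choose orthonormal bases of $W$ and $U$. A permutation of $[k]$ acts as $I\oplus O$, where $O$ is the standard representation. The exterior powers of this representation are absolutely irreducible and pairwise inequivalent \cite[Proposition~3.12 and Exercise~4.6]{FH}. By Schur orthogonality, distinct minors of $O$ are orthogonal random variables, and a minor of size $i$ has second moment $\binom{k-1}{i}^{-1}$. The Cauchy--Binet formula now gives
\begin{equation}\label{eq:quad}
p_{k,Z}(x)=\sum_{a,i}\frac{(-1)^{a+i}c_{a,i}}{\binom{k-1}{i}}\,x^{d-a-i},\qquad
c_{a,i}=\sum\det K_{A\cup J,\,A'\cup J}\ \det Z_{A'\cup J',\,A\cup J'} .
\end{equation}
Here $A,A'$ run over the $a$-subsets of the basis of $W$, and $J,J'$ over the $i$-subsets of the basis of $U$. For $k=m$ we have $W=0$. If $\lambda$ lists the eigenvalues of $Z$ and $e_i$ is the $i$-th elementary symmetric polynomial, we obtain
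\begin{equation}\label{eq:full}
p_{m,Z}(x)=\sum_{i=0}^d(-1)^i\binom di^{-1}e_i(b_1,\dots,b_d)\,e_i(\lambda)\,x^{d-i}.
\end{equation}

\emph{Step 4: reduction to projections.} The polynomial \eqref{eq:full} is homogeneous in $(x,\lambda)$, and it is monic and real-rooted in $x$ for every $\lambda\in\R^d$. By G{\aa}rding's theorem \cite{Gar}, the largest root of such a polynomial is convex in $\lambda$. The eigenvalue vector of $H_0$ is a convex combination of $0/1$ vectors with at most $r$ ones. For such a vector with $s$ ones, \eqref{eq:full} equals $\frac{s!}{d!}x^{d-s}p^{(d-s)}(x)$, where $p(x)=\prod_i(x-b_i)$. By Rolle's theorem and $b_i\ge0$,
\[
\mr p_{m,H_0}\le\mr p^{(d-r)} .
\]

\emph{Step 5: roots of derivatives.} Let $f$ be real-rooted of degree at least $2$, and put $h=f/f'$ and $h_1=f'/f''$. To the right of the roots $\rho_i$ of $f$, the function $h(x)=(\sum_i(x-\rho_i)^{-1})^{-1}$ is concave, and $1-h'=h/h_1>0$. Suppose that $x>\mr f$ and $h(x)\ge\tau>0$. Then $y=x-\tau>\mr f$, and concavity gives $\tau\le h(y)+\tau h'(y)$. This says that $h_1(y)\ge\tau$.

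Start from $f=p$, $x>1$ and $\tau=p(x)/p'(x)$, and apply this $d-r$ times. The point $y=x-(d-r)\tau$ lies to the right of the roots of $g=p^{(d-r)}$, and $\tau\le g(y)/g'(y)\le y-\mr g$. Hence $\mr g\le x-(m-r)\tau$, which is the first inequality in \eqref{eq:select}.

For the second, let $\nu$ be any probability measure on $[0,1]$ with mean $\bar b$, and let $x=1+y$ with $y>0$. By convexity, $\int(x-t)^{-1}d\nu(t)\le\bar b/y+(1-\bar b)/x$. So for $0\le\delta<1$,
\begin{equation}\label{eq:simple}
x-\frac{1-\delta}{\int(x-t)^{-1}d\nu(t)}\le\frac{(1+y)(\bar b+\delta y)}{y+\bar b}\le\bar b+\delta+\frac{\bar b}y+\delta y .
\end{equation}
The infimum of the right side is $(\sqrt{\bar b}+\sqrt\delta)^2$. Take $\nu$ uniform on the $b_i$ and $\delta=(r-1)/d$.
\end{proof}

We record a consequence. For every matrix $Y$ with $N\ge2$ columns and every subspace $U\subset\R_0^N$ of dimension at most $s$, some ordering satisfies
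\begin{equation}\label{eq:chevet}
\|YPf\|\le\frac{\|Y\|_F+\sqrt s\,\|Y\|}{\sqrt{N-1}}\,\|f\|\qquad(f\in U).
\end{equation}
Indeed, if $Y$ and $U$ are nonzero, take for $H_0$ the projection onto $U$ and for $K$ the compression of $Y^\top Y/\|Y\|^2$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K$ be the restriction of $B$ to $\R_0^m$. Since $B$ is the direct sum of $K$ and the projection onto $\one$,
\[
\|MPH^{1/2}\|^2\le\|K^{1/2}PH_0^{1/2}\|^2+\one^\top H\one/m .
\]
The function $\theta\mapsto(x-b(\theta))^{-1}$ is positive, even and nonincreasing on $[0,\pi]$. Compare its value at each nonzero node $2\pi j/m\in(-\pi,\pi]$ with its mean over the adjacent interval of length $2\pi/m$ on the side of the origin. These intervals have disjoint interiors, so $\sum_i(x-b_i)^{-1}\le mG(x)$. Now \eqref{eq:main} follows from Lemma~\ref{lem:select}. The bound $\Lambda(\delta)\le(\sqrt\beta+\sqrt\delta)^2$ follows from \eqref{eq:simple}. For a subspace $V$, let $H$ be the projection onto $V$.

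It remains to compute the coefficients in \eqref{eq:quad}. Work on $W\oplus U_1\oplus U_2$, where $U_1$ and $U_2$ are copies of $U$. Let $\tilde K$ act as $K$ on $W\oplus U_1$ and as the identity on $U_2$. Let $\tilde Z$ act as $Z$ on $W\oplus U_2$ and as the identity on $U_1$. Expand
\[
\det\big(I+\operatorname{diag}(sI_W,tI_{U_1},uI_{U_2})\,\tilde K\tilde Z\big)
\]
in principal minors and apply Cauchy--Binet. A nonzero minor of $\tilde K$ uses the same rows and columns in $U_2$, and a nonzero minor of $\tilde Z$ uses the same rows and columns in $U_1$. Hence the coefficient of $s^at^iu^i$ is $c_{a,i}$, and interpolation finds it in polynomial time.

The roots of the polynomials in Algorithm~\ref{alg} lie in $[0,1]$. A point exceeds all roots of a monic real-rooted polynomial exactly when the polynomial and all its nonzero derivatives are positive there. So bisection locates each largest root to within $\eps/(2m)$, and the total loss in the greedy choices is at most $\eps$.
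\end{proof}

\subsection{Proof of Corollary~\ref{cor:random}}
A $1$-Lipschitz function $\phi$ on the unit sphere of $\R^N$, $N\ge2$, has variance at most $1/(N-1)$ and satisfies $\Prob(\phi\ge\E\phi+t)\le e^{-(N-1)t^2/2}$ \cite{Led}.

If $r\ge m/9$, the event in the corollary is empty. Otherwise, \eqref{eq:select} gives an ordering for which the norm of $M$ on $PV$ is at most $a=\sqrt{\beta_m}+\sqrt{r/m}$. Let the columns of $X$ be an orthonormal basis of $PV$. Let $u'$ be the normalized projection of $Pu$ onto $(PV)^\perp$; it is uniform on the unit sphere of that space. Put $y=Mu'$. The maximum in the corollary is $\phi(u')=\|[MX,\ y]\|$, which is $1$-Lipschitz in $u'$. It suffices to show that $\E\phi\le\sqrt{\beta_m}+3\sqrt{r/m}$.

We have $\E\|y\|^2\le m\beta_m/(m-r)\le a^2$, which settles the case $r=0$. For $r\ge1$, let $\Pi$ be the projection onto the range of $MX$. Splitting $y$ into $(I-\Pi)y$ and $\Pi y$ gives $\phi\le\max(a,\|y\|)+\|\Pi y\|$. By the variance bound for $\|y\|$ and by $\E\|\Pi y\|^2\le r/(m-r)$,
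\[
\E\phi\le a+\frac1{2\sqrt{m-r-1}}+\sqrt{\frac r{m-r}}\le a+2\sqrt{r/m}.
\]
This proves the corollary. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
The kernel of $B$ is a combination of exponentials. For an exponential kernel, two consecutive strings of coordinates interact only through one weighted sum from each. We will join strings eight at a time, making these sums nearly uncorrelated and placing strings with little weight at the two ends.

Write $\sm(f)=\sum_if_i$ and $f\cdot g=\sum_if_ig_i$, without conjugation. The first lemma performs one round.

\begin{lemma}\label{lem:array}
There is an absolute constant $C_0$ with the following property. Let $s\ge1$ and $N\ge C_0s$, and let $U\subset\R^N$ be a subspace of dimension at most $s$. Put $N'=\lfloor N/8\rfloor$ and $\eps=\sqrt{s/N}$. One can set aside $N-8N'$ indices and arrange the others in an $N'\times8$ array so that all $f,g\in U+\mathrm iU$ satisfy the following, where $f^{(t)}$ lists the entries of $f$ in column $t$.
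\begin{enumerate}
\item[(a)] $|f_i|\le C\eps\|f\|$ for each index $i$ that was set aside.
\item[(b)] $\|f^{(1)}\|^2+\|f^{(8)}\|^2\le\frac13\|f\|^2$.
\item[(c)] $|\sm(f^{(t)})-\sm(f^{(t')})|\le C\sqrt s\,\|f\|$ for all $t,t'$.
\item[(d)] $|f^{(t)}\cdot g^{(t')}-\sm(f^{(t)})\sm(g^{(t')})/N'|\le C\eps\|f\|\|g\|$ for $t\ne t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each claim bounds the norm of a real linear map or bilinear form, so we may take $f$ and $g$ real. The diagonal entries of the projection onto $U$ sum to at most $s$, so the seven smallest are at most $s/(N-6)$. Setting aside indices among these gives (a). Restrict all vectors to the remaining $8N'$ indices, which does not increase their norms.

On the array, let $\Pi$ be the coordinate projection onto columns $1$ and $8$. Let $\Pi'$ be the projection onto the $7$-dimensional space of mean-zero vectors that are constant on each column. Let $Y$ consist of $\Pi$ stacked on $\Pi'/(100\eps)$. Then
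\[
\|Y\|_F^2\le2N'+7\cdot10^{-4}N,\qquad \sqrt s\,\|Y\|\le(\eps+0.01)\sqrt N .
\]
For $C_0$ large, the factor in \eqref{eq:chevet}, taken in dimension $8N'$, is at most $0.52$. Write $f=f_0+c\one$ with $f_0$ of mean zero, and apply \eqref{eq:chevet} to the space of these $f_0$. This places the indices in the array so that
\[
\|\Pi f_0\|\le0.52\|f_0\|,\qquad\|\Pi'f_0\|\le52\eps\|f_0\|.
\]
The second bound gives $|\sm(f_0^{(t)})|\le52\sqrt s\,\|f\|$, hence (c). Since $|c|\le\|f\|/\sqrt{8N'}$, we also get
\[
\|\Pi f\|^2=\|\Pi f_0\|^2+\tfrac14\|c\one\|^2+2c\sm(\Pi f_0)\le(0.52^2+C\eps)\|f\|^2 .
\]
This is (b) for $C_0$ large.

Reordering within a column preserves (a)--(c). For $t'=2,\dots,8$ in turn, reorder column $t'$ using \eqref{eq:chevet} in dimension $N'$. Take as subspace the centered vectors $g^{(t')}$, $g\in U$, and as $Y$ the projection onto the span of all $f^{(t)}$ with $f\in U$ and $t<t'$. This projection has rank at most $7s$. The left side of (d) is the absolute value of the inner product of $f^{(t)}$ with the centered $g^{(t')}$. So (d) follows for $t<t'$, and by symmetry for $t>t'$.
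\end{proof}

For complex $\rho$ with $|\rho|<1$, and with indices taken modulo $m$, put
\[
\Gamma_\rho(v)=\sum_{i=1}^m\sum_{k\ge1}\rho^{k-1}v_iv_{i+k}.
\]

\begin{lemma}\label{lem:strings}
For $n,\kappa\ge1$ there is $C'=C'(n,\kappa)$ with the following property. Let $V\subset\R_0^m$ have dimension $r\ge1$. Let $\mathcal R$ be a set of at most $n$ complex numbers, each satisfying $|1-\rho|\le\kappa(1-|\rho|)$ and $m(1-|\rho|)\ge C'r$. Then some ordering satisfies
\[
|\Gamma_\rho(Pv)|\le C'\sqrt{\frac r{m(1-|\rho|)}}\ \|v\|^2\qquad(v\in V,\ \rho\in\mathcal R).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the construction.} Put $s=4nr$. Let $C_1\ge\max(C_0,8)$ be a large constant depending only on $\kappa$, and take $C'\ge8nC_1$. At level $j$ we have $N_j=\lfloor m/8^j\rfloor$ disjoint strings of $8^j$ indices each, starting from single indices at level $0$. For a string $w=(i_1,\dots,i_\ell)$, define
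\[
\xi_w=\sum_{t=1}^\ell\rho^{t-1}v_{i_t},\qquad\zeta_w=\sum_{t=1}^\ell\rho^{\ell-t}v_{i_t}.
\]
Collect these numbers, over the strings of level $j$, into vectors $\xi_j,\zeta_j\in\mathbb C^{N_j}$. As $v$ ranges over $V$ and $\rho$ over $\mathcal R$, their real and imaginary parts span a space of dimension at most $s$.

If $N_j\ge C_1s$, apply Lemma~\ref{lem:array} to this space, and concatenate the eight strings in each row to form the strings of level $j+1$. Stop at the first level $J$ with $N_J<C_1s$; note that $J\ge1$ and $N_J\ge1$. Call a string \emph{final} if it has level $J$ or was set aside at some level. The final strings partition $[m]$. Placing them around the cycle in any order defines $P$.

\emph{Step 2: an invariant.} Fix $\rho\in\mathcal R$ and a unit vector $v\in V$. Put
\[
q_j=\rho^{8^j},\qquad\eps_j=\sqrt{s/N_j},\qquad\gamma_j=\frac{1+2|q_j|^2}3,\qquad a_j=\prod_{i<j}\sqrt{\gamma_i}.
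\]
Since $\eps_{j+1}\ge\sqrt8\,\eps_j$, we have $\sum_{j<J}\eps_j\le2/\sqrt{C_1}$. Also $|1-q_j|\le|1-\rho|\sum_{i<8^j}|\rho|^i\le\kappa(1-|q_j|)$. We claim that, for some $D=D(\kappa)\ge1$, each of the sequences $f_j=\xi_j$ and $f_j=\zeta_j$ satisfies
\begin{equation}\label{eq:inv}
\|f_j\|\le2a_j,\qquad|\sm(f_j)|\le D\sqrt s\,a_j\qquad(0\le j\le J).
\end{equation}
This holds for $j=0$, where $f_0=v$ has sum zero. Assume it up to level $j<J$. By (a) and (c), every column sum is at most $CD\sqrt s\,a_j$ in modulus. If $C_1\ge D^4$, then $D^2\eps_j\le1$, and (d) gives
\begin{equation}\label{eq:cross}
|f^{(t)}\cdot g^{(t')}|\le C\eps_ja_j^2\qquad\text{for }t\ne t'\text{ and }f,g\in\{\xi_j,\zeta_j,\bar\xi_j,\bar\zeta_j\}.
\end{equation}
Concatenation gives $f_{j+1}=\sum_tc_tf_j^{(t)}$, with $c_t=q_j^{t-1}$ for $\xi$ and $c_t=q_j^{8-t}$ for $\zeta$. One end column has weight $1$, and all other weights have modulus at most $|q_j|$. By (b) and \eqref{eq:cross},
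\[
\|f_{j+1}\|^2\le\gamma_j\|f_j\|^2+C\eps_ja_j^2 .
\]
Divide by $a_{j+1}^2=\gamma_ja_j^2$ and use $\gamma_j\ge1/3$. Iterating yields $\|f_{j+1}\|^2/a_{j+1}^2\le1+C\sum_{i\le j}\eps_i\le4$ for $C_1$ large.

Next, let $\mu$ be the average of the eight column sums of $f_j$. By (a), $|8\mu-\sm(f_j)|\le C\eps_ja_j$. We have
\[
\sm(f_{j+1})=\mu\sum_tc_t+\sum_t(c_t-1)\big(\sm(f_j^{(t)})-\mu\big).
\]
With $z=1-|q_j|$, the weights satisfy $|\sum_tc_t|\le8-7z$ and $|c_t-1|\le7\kappa z$. So (c) gives
\[
|\sm(f_{j+1})|\le(1-\tfrac78z)\,|\sm(f_j)|+C\kappa z\sqrt s\,a_j+C\eps_ja_j .
\]
Now $\sqrt{\gamma_j}\ge1-\frac23z$ and $1-\frac78z\le(1-\frac23z)(1-\frac15z)$. Hence the numbers $y_j=|\sm(f_j)|/(\sqrt s\,a_j)$ obey
\[
y_{j+1}\le(1-z/5)\,y_j+C\kappa z+C\eps_j,\qquad y_0=0 .
\]
It follows that $y_{j+1}\le5C\kappa+C\sum_{i\le j}\eps_i\le6C\kappa$. This $C$ does not depend on $D$ or $C_1$. We may therefore fix $D=\max(1,6C\kappa)$ first and $C_1$ afterwards. This proves \eqref{eq:inv}.

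\emph{Step 3: decomposing $\Gamma_\rho$.} A term of $\Gamma_\rho(Pv)$ corresponds to a path $i,i+1,\dots,i+k$ on the cycle. Consider first the paths that never pass the right end of a final string. Group them by the level at which their endpoints were joined. They contribute
\[
\sum_{j<J}\ \sum_{t<t'}q_j^{\,t'-t-1}\ \zeta_j^{(t)}\cdot\xi_j^{(t')},
\]
which is at most $C\sum_{j<J}\eps_ja_j^2$ in modulus by \eqref{eq:cross}. The other paths contribute
\begin{equation}\label{eq:outer}
\frac1{1-\rho^m}\sum_{w,w'\text{ final}}\rho^{\,g(w,w')}\,\zeta_w\,\xi_{w'} .
\end{equation}
Here $w=w'$ is allowed, and $g(w,w')$ counts the positions strictly between the right end of $w$ and the next occurrence of the left end of $w'$. The prefactor accounts for full turns around the cycle. Its modulus is at most $2$, since $m(1-|\rho|)\ge1$.

By the stopping rule, $8^J\ge m/(2C_1s)\ge1/(1-|\rho|)$, so $|q_J|\le1/e$. For any final $w$, the sums of $|\rho|^{g(w,w')}$ and of $|\rho|^{g(w',w)}$ over the strings $w'$ of level $J$ are therefore at most $2$. By the Schur test and \eqref{eq:inv}, the pairs of level-$J$ strings contribute at most $Ca_J^2$ to \eqref{eq:outer}. For the strings that were set aside, (a) gives
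\[
\sum_{w\text{ set aside}}\big(|\xi_w|+|\zeta_w|\big)\le C\sum_{j<J}\eps_ja_j\le Ca_J,
\]
because $\eps_ja_j$ grows by a factor of at least $\sqrt{8/3}$ at each level and $\eps_{J-1}a_{J-1}\le\sqrt3\,a_J$. So the pairs involving such strings also contribute at most $Ca_J^2$. Since $\eps_J>1/\sqrt{C_1}$, we conclude that
\[
|\Gamma_\rho(Pv)|\le C\sqrt{C_1}\sum_{j\le J}\eps_ja_j^2 .
\]

\emph{Step 4: summing over the levels.} Let $x_j=8^j(1-|\rho|)$. Then $\eps_j^2\le2s\,x_j/(m(1-|\rho|))$. Moreover $\gamma_i\le1$ and $\gamma_i\le\frac13(1+2e^{-2x_i})$. At least $\log_8x_j-1$ indices $i<j$ have $x_i\ge1$, and the product of $1+2e^{-2x_i}$ over these indices is bounded. Hence $a_j^2\le C\min(1,x_j^{-\log_83})$. Since $\log_83>1/2$, the sum $\sum_j\sqrt{x_j}\,a_j^2$ is dominated by two geometric series and is at most $C$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
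We may assume $r\ge1$. For each of the $n$ roots $\omega$ of $\omega^n=-1$, put
\[
\sigma_\omega=-\omega\sigma^{1/n},\qquad\beta_\omega=(1+4\sigma_\omega)^{-1/2},\qquad\rho_\omega=\frac{1-\beta_\omega}{1+\beta_\omega},
\]
with the principal square root. Write $\asymp$ for equality up to factors depending only on $n$. Since $|\arg\sigma_\omega|\le\pi-\pi/n$, we have $\operatorname{Re}\beta_\omega\asymp|\beta_\omega|\asymp(1+\sigma^{1/n})^{-1/2}$. In particular $|\rho_\omega|<1$. Note also that $\sigma_\omega=\rho_\omega/(1-\rho_\omega)^2$. Partial fractions and the series of the Poisson kernel give
\[
b(\theta)=\frac1n\sum_\omega\frac1{1+\sigma_\omega(2-2\cos\theta)}=\frac1n\sum_\omega\beta_\omega\sum_{k\in\mathbb Z}\rho_\omega^{|k|}e^{\mathrm ik\theta}.
\]
Therefore $\beta=\frac1n\sum_\omega\operatorname{Re}\beta_\omega\asymp|\beta_\omega|$ for each $\omega$, and
\[
\|MPv\|^2-\beta\|v\|^2=\frac2n\sum_\omega\beta_\omega\rho_\omega\,\Gamma_{\rho_\omega}(Pv).
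\]
Furthermore,
\[
1-|\rho_\omega|^2=\frac{4\operatorname{Re}\beta_\omega}{|1+\beta_\omega|^2}\asymp\beta,\qquad
|1-\rho_\omega|=\frac{2|\beta_\omega|}{|1+\beta_\omega|}\asymp\beta .
\]
So there is $c_n>0$ such that Lemma~\ref{lem:strings} applies to $\{\rho_\omega\}$, with $\kappa$ depending only on $n$, whenever $r\le c_n\beta m$. It bounds the error by $C_n\beta\sqrt{r/(\beta m)}\,\|v\|^2$, as required.

If $r>c_n\beta m$, use the ordering of Theorem~\ref{thm:upper}. Then both $\|MPv\|^2$ and $\beta\|v\|^2$ are at most $C_n(r/m)\|v\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
Let $r=\lfloor\delta m\rfloor$. Theorem~\ref{thm:upper} and the monotonicity of $\Lambda$ give the upper bound. For the lower bound, let $V$ be a uniformly random $r$-dimensional subspace of $\R_0^m$. For fixed $P$, the subspace $PV$ is again uniform. Let $\hat\mu_P$ be the empirical spectral distribution of the compression of $B$ to $PV$. The spectral distribution of $B$ converges to the measure $\mu$ with Cauchy transform $G$.

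We use two standard facts. First, by asymptotic freeness of Haar orthogonal matrices \cite{CS} and the formula for free compression \cite[Lecture~14]{NS}, $\E\hat\mu_P$ converges weakly to the measure $\mu_\delta$ whose $R$-transform is $R_\mu(\delta z)$. In terms of its Cauchy transform $G_\delta$, this says that
\begin{equation}\label{eq:sub}
G_\delta\Big(x-\frac{1-\delta}{G(x)}\Big)=\frac{G(x)}\delta\qquad\text{for all large }x.
\end{equation}
Second, an $\ell$-Lipschitz function on $SO(N)$, for the Frobenius norm, deviates from its mean by $t$ with probability at most $2e^{-cNt^2/\ell^2}$, where $c>0$ is absolute \cite[Chapter~5]{Meckes}.

We claim that $\lambda^*:=\max\operatorname{supp}\mu_\delta\ge\Lambda(\delta)$. Suppose not. Then both sides of \eqref{eq:sub} are real analytic on $(1,\infty)$, so they agree on that whole interval. The left side is at most $1/(\Lambda(\delta)-\lambda^*)$. The right side is unbounded as $x\downarrow1$, because $1-b(\theta)=O(\theta^2)$. This is a contradiction.

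Fix $\eps>0$ and put $g(t)=\max(0,t-\Lambda(\delta)+\eps)$, so that $\int g\,d\mu_\delta>0$. Realize $PV$ as the image of a fixed subspace under a Haar rotation of $\R_0^m$. By the Hoffman--Wielandt inequality, $\int g\,d\hat\mu_P$ is a $(2/\sqrt r)$-Lipschitz function of the rotation. For large $m$ it therefore vanishes with probability at most $2e^{-c'm^2}$, where $c'>0$ does not depend on $m$ or $P$. There are only $m!=e^{o(m^2)}$ orderings. So with probability tending to $1$, the compression has an eigenvalue above $\Lambda(\delta)-\eps$ for every $P$. \qed

\subsection{Proof of Lemma~\ref{lem:closed}}
For $a>|c|$ we have $\frac1{2\pi}\int_0^{2\pi}(a-c\cos\theta)^{-1}d\theta=(a^2-c^2)^{-1/2}$. This gives the value of $\beta$, which is also in \cite{LSGD}. Together with $(x-b)^{-1}=x^{-1}(1+(x/b-1)^{-1})$, it gives
\[
G(x)=\frac1x\Big(1+\frac1D\Big),\qquad D=\sqrt{(x-1)(x/\beta^2-1)} .
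\]
Hence $x-(1-\delta)/G(x)=\delta x+(1-\delta)x/(1+D)$. The substitution $x=(1-\beta^2\tau^2)/(1-\tau^2)$ maps $(0,1)$ onto $(1,\infty)$, and it yields
\[
1+D=\frac{(\beta+\tau)(1-\beta\tau)}{\beta(1-\tau^2)} .
\]
The formula for $\Lambda$ follows.

The function $\beta(1+\beta\tau)/(\beta+\tau)$ decreases strictly to $\beta$ on $(0,1)$, so near-minimizers tend to $1$ as $\delta\to0$. With $\tau=1-y$, the expression to be minimized is
\[
\beta+\frac{(1-\beta^2)\delta}{2y}+\frac{\beta(1-\beta)}{1+\beta}\,y+O(\delta+y^2).
\]
Minimizing over $y$ gives the stated expansion. \qed

\end{document}
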